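# Sampled Averages of Bregman Projections for Stochastic Convex Feasibility Problems under Joint Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Butnariu, Iusem and Burachik proved a convergence theorem for iterated integrals of Bregman projections onto a possibly inconsistent family of convex sets in a reflexive separable Banach space. They assumed, among other things, that the Bregman distance is jointly convex and that the averaged distance to the sets is finite and attains its minimum. We show that their conclusions hold almost surely, under weaker hypotheses, when the integral is replaced by a running average using one random projection per step. No variance bound or Lipschitz condition is added. Among sampling schedules with nonincreasing weights, we determine exactly those for which the conclusions hold for all such distances and problems. The Robbins–Monro conditions do not suffice. Weak convergence of the whole sequence is obtained, as before, for Bregman functions with sequentially weakly continuous derivative. An anchored version converges almost surely in norm without that condition, provided that the Bregman function is Fréchet differentiable at the anchor.

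**Keywords:** Stochastic convex feasibility problem, Bregman projection, Bregman function, Joint convexity, Stochastic approximation, Law of large numbers.

## 1 Introduction

**1.1** Let $B$ be a real reflexive separable Banach space, let $(\Omega,\mathcal A,\mu)$ be a complete probability space, and let $Q_\omega$, $\omega\in\Omega$, be a measurable family of nonempty closed convex subsets of $B$. The *stochastic convex feasibility problem* (SCFP) of Butnariu and Flåm [7] asks for a point lying in almost every $Q_\omega$. When there may be no such point, one looks for a minimizer of

$$\Upsilon(x)=\int_\Omega D(\Pi_\omega x,x)\,d\mu(\omega).$$

Here $D$ is the Bregman distance of a convex function $f$, and $\Pi_\omega$ is the Bregman projection onto $Q_\omega$. Extending results of [6] and [7], Butnariu, Iusem and Burachik [9] analyzed the iteration

$$x^{k+1}=\int_\Omega \Pi_\omega x^k\,d\mu(\omega), \tag{1}$$

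which they call Algorithm B.

Their Theorem 5.7 concerns Fréchet differentiable Bregman functions and has four further conditions:

- (C1) The closed convex hull of the sets lies in the interior of the domain of $f$.
- (C2) The function $f$ is regularly convex, unless the family is finite or bounded.
- (C3) Some measurable selector has integrable Bregman distance to each interior point.
- (C4) The distance $D$ is jointly convex on the hull in (C1).

If $\Upsilon$ has minimizers, the theorem says that the sequence (1) is bounded and that its weak accumulation points are minimizers. If, in addition, $f'$ is sequentially weakly continuous, then the sequence converges weakly.

Every step of (1) uses all the sets, and there are usually infinitely many. We ask *whether the theorem survives, with no new hypothesis on $f$ or on the sets, when each step uses finitely many of them, and how many are needed.*

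**1.2** We study the procedure

$$x^{k+1}=(1-\gamma_k)x^k+\frac{\gamma_k}{N_k}\sum_{i=1}^{N_k}\Pi_{\omega_{k,i}}x^k, \tag{2}$$

where the $\omega_{k,i}$ are independent samples from $\mu$, $\gamma_k\in(0,1]$ and $\sum\gamma_k=\infty$. We let $N_k=\infty$ stand for exact integration, so that (1) is a special case. Theorem 4.2 shows that all conclusions of [9, Theorem 5.7] hold almost surely for (2) provided that, for some $C,c>0$,

$$\gamma_k/N_k\le C\exp\big(-c(\gamma_0+\dots+\gamma_{k-1})\big)\quad\text{for all }k. \tag{3}$$

This covers $N_k=1$ with $\gamma_k=1/(k+1)$, and also $N_k=2^k$ with $\gamma_k=1$. The theorem keeps (C3) and (C4), relaxes (C1), and uses neither (C2) nor Fréchet differentiability. It also shows that, under (C1), a bounded sequence (1) exists only if $\Upsilon$ has a minimizer. This answers the question in [9, Remark 5.8(ii)].

Condition (3) is sharp. If the weights $\gamma_k/N_k$ are nonincreasing and violate (3), then Theorem 4.4 gives a problem satisfying every hypothesis of [9, Theorem 5.7(B)] for which the sequence (2) is almost surely unbounded. In particular, with one projection per step and nonincreasing steps of infinite sum, the conclusions hold for the whole class if and only if $\gamma_0+\dots+\gamma_k=O(\ln k)$.

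Theorem 5.3 dispenses with weak continuity of $f'$ by giving the initial point a slowly vanishing extra weight. Under the remaining hypotheses, if minimizers exist and $f$ is Fréchet differentiable at that point, the sampled sequence converges almost surely in norm to an identified minimizer.

**1.3** The consistent case of (1) is developed further in [8]. For finitely many sets in Euclidean spaces, the inconsistent case is treated by Byrne and Censor [11]; see also Bauschke, Combettes and Noll [2].

The closest sampling results we know are finite dimensional. Kostic and Salzo [18] prove almost sure convergence of random Bregman projections for *consistent* problems. Madariaga [20, Proposition 5.2] treats inconsistent problems with *orthogonal* projections, $N_k=1$ and $\sum\gamma_k^2<\infty$. Zhang, Chen, Wang and Zhang [25] obtain rates in expectation for finitely many, possibly disjoint, sets. They use a mirror descent method with a strongly convex kernel and losses with Lipschitz gradients. Our results allow inconsistency, general jointly convex Bregman distances and infinite dimension at the same time. In this setting the projections may have no finite moment of any order greater than one, and the usual variance estimates are unavailable.

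Several of our tools are borrowed. Inequality (10) is a form of the five-point property of Csiszár and Tusnády [13]. The averaging in (2) is of the kind used in the online EM algorithm [12]. Comparison with recursively averaged noise is used for nonexpansive maps by Bravo and Cominetti [5], and truncation is classical for weighted laws of large numbers [16]. The additional point here is that the hypotheses of [9] already supply what such an argument needs: joint convexity forces an $L\log L$ moment, and the existence of a Bregman function forces a martingale inequality in $B$.

**1.4** Section 2 collects the properties of Bregman projections and of their averages. Section 3 derives the two consequences just mentioned and a law of large numbers. Sections 4 and 5 contain the convergence theorems and the counterexample. Section 6 discusses the hypotheses, the powers of the norm, and integral equations.

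## 2 Bregman projections

**2.1** Throughout, $f:B\to(-\infty,+\infty]$ is a convex function with domain $\mathcal D$, whose interior is denoted $\mathcal D^\circ$, and

$$D(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle,\qquad y\in\mathcal D,\ x\in\mathcal D^\circ .$$

Of the five conditions defining Bregman functions in [9], we assume three, and we keep their labels.

(B1) *$\mathcal D$ is closed, $\mathcal D^\circ\ne\emptyset$, and $f$ has a Gâteaux derivative $f'$ on $\mathcal D^\circ$.*

(B2) *On $\mathcal D$, the function $f$ is continuous and strictly convex.*

(B5) *If $\{x_n\}\subset\mathcal D^\circ$ is bounded, $y_n\in\mathcal D$ and $D(y_n,x_n)\to0$, then $\|y_n-x_n\|\to0$.*

The derivative is locally bounded and norm-to-weak continuous on $\mathcal D^\circ$ (see [22]). Hence $D$ is continuous. For $y\in\mathcal D$ and $x,z\in\mathcal D^\circ$ we have the identity

$$D(y,x)=D(y,z)+D(z,x)-\langle f'(x)-f'(z),y-z\rangle. \tag{4}$$

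By (B5) and the convexity of $D(\cdot,x)$, for each bounded $E\subset\mathcal D^\circ$ and each $t>0$ there is $c>0$ such that

$$D(y,x)\ge c\|y-x\|\quad\text{whenever }x\in E,\ y\in\mathcal D,\ \|y-x\|\ge t. \tag{5}$$

Given $z\in\mathcal D^\circ$, choose $L_z>0$ so that $D(\cdot,z)\le1$ on the ball of center $z$ and radius $1/L_z$. Letting $y$ range over this ball in (4), and using $D(y,x)\ge0$, we get

$$\|f'(x)-f'(z)\|\le L_z\big(1+D(z,x)\big),\qquad x\in\mathcal D^\circ. \tag{6}$$

**2.2** We fix a closed convex set $S\subset\mathcal D$ containing all the $Q_\omega$ and put $U=S\cap\mathcal D^\circ$. The following conditions are also in force throughout.

(H1) *Each $Q_\omega$ meets $\mathcal D^\circ$, and $\partial f(x)=\emptyset$ for every $x\in S\setminus U$.*

(H2) *$\Upsilon$ is finite at some point of $\mathcal D^\circ$.*

(H3) *$D$ is convex on $U\times U$.*

When $S$ is the closed convex hull of the sets, these follow from (C1), (C3) and (C4), respectively.

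**Lemma.** *For $x\in\mathcal D^\circ$, the function $D(\cdot,x)$ has a unique minimizer $\Pi_\omega x$ on $Q_\omega$. It belongs to $U$ and is jointly measurable in $(\omega,x)$. For $v,x\in\mathcal D^\circ$,*

$$\Delta_\omega(v,x):=D(\Pi_\omega v,x)-D(\Pi_\omega x,x)\ \ge\ D(\Pi_\omega v,\Pi_\omega x), \tag{7}$$

$$\Delta_\omega(v,x)+\Delta_\omega(x,v)=\langle f'(x)-f'(v),\Pi_\omega x-\Pi_\omega v\rangle. \tag{8}$$

*Moreover, $\Upsilon$ is finite on $\mathcal D^\circ$, the Bochner integral $Tx:=\int\Pi_\omega x\,d\mu$ exists and belongs to $U$, and*

$$\int\Delta_\omega(v,x)\,d\mu=\Upsilon(v)-\Upsilon(x)+D(Tv,x)-D(Tv,v). \tag{9}$$

**Proof.** The minimizer $p$ exists and is unique by (5), (B2) and reflexivity. Since $Q_\omega$ meets $\mathcal D^\circ$, the subdifferential sum rule gives $u\in\partial f(p)$ with $\langle f'(x)-u,y-p\rangle\le0$ for all $y\in Q_\omega$. By (H1), $p\in U$ and $u=f'(p)$. Now (4) gives (7). Identity (8) follows from the definition of $D$.

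Measurability in $\omega$ follows from the theorem on marginal maps [1, Theorem 8.2.11]. By (7) and (8),

$$D(\Pi_\omega x,\Pi_\omega v)\le\|f'(x)-f'(v)\|\,\|\Pi_\omega x-\Pi_\omega v\|.$$

In view of (5), $\Pi_\omega x$ is therefore a norm continuous function of $f'(x)$. The map $f'$ is Borel because $B^*$ is separable. Joint measurability follows from that of Carathéodory functions.

If $\Upsilon(v)<\infty$, then $\omega\mapsto\Pi_\omega v$ is integrable by (5), and $Tv\in S$. If $Tv\notin\mathcal D^\circ$, some $u\in B^*$ satisfies $\langle u,y\rangle<\langle u,Tv\rangle$ for all $y\in\mathcal D^\circ$. Taking $y=\Pi_\omega v$ and integrating gives a contradiction. Thus $Tv\in U$. Since $D(\cdot,x)-D(\cdot,v)$ is continuous and affine,

$$\Upsilon(x)\le\int D(\Pi_\omega v,x)\,d\mu=\Upsilon(v)+D(Tv,x)-D(Tv,v).$$

Together with (H2), this proves the remaining assertions. ∎

**2.3** Put $G=\Upsilon-\inf_{\mathcal D^\circ}\Upsilon$ and $M=\{x\in\mathcal D^\circ:G(x)=0\}$. If some almost common point of the sets lies in $\mathcal D^\circ$, then (H2) is automatic, $\inf\Upsilon=0$, and $M$ is the set of all such points. For $z\in U$ and $r\ge0$, put

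$$R(z,r)=\{x\in U:D(z,x)\le r\}.$$

Parts (i) and (ii) of the next result extend [9, Lemma 5.6].

**Lemma.** (i) *For all $v,x\in\mathcal D^\circ$,*

$$D(Tv,Tx)+D(Tv,v)+G(x)\le G(v)+D(Tv,x), \tag{10}$$

$$G(Tv)+D(Tv,v)\le G(v). \tag{11}$$

(ii) *$G$ is convex on $U$, and $M$ is the set of fixed points of $T$. In particular, $M\subset U$.*

(iii) *Each $R(z,r)$ is convex and weakly compact.*

(iv) *If $x_n\in U$, $G(x_n)\to0$ and $x_n\rightharpoonup x\in U$, then $x\in M$.*

**Proof.** (i) Apply (H3) to the empirical means of independent copies of $(\Pi_\omega v,\Pi_\omega x)$. The strong law of large numbers and the continuity of $D$ give Jensen's inequality

$$D(Tv,Tx)\le\int D(\Pi_\omega v,\Pi_\omega x)\,d\mu.$$

With (7) and (9) this yields (10). Taking $x=Tv$ gives (11).

(ii) Each function $x\mapsto\min_{y\in Q_\omega\cap U}D(y,x)$ is convex on $U$ by (H3), and hence so is $G$. If $G(v)=0$, then $Tv=v$ by (11). If $Tx=x$, then (10) gives $G(x)\le G(v)$ for every $v$.

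(iii) Convexity follows from (H3). By (B5), $D(z,x)\ge c>0$ for those $x\in U$ with $\|x-z\|=1$. By convexity, $D(z,x)\ge c\|x-z\|$ for $x\in U$ with $\|x-z\|\ge1$. So $R(z,r)$ is bounded.

Let $x_n\in R(z,r)$ converge in norm to $x\in S$. By (6), $\{f'(x_n)\}$ has a weak accumulation point, and that point belongs to $\partial f(x)$. Hence $x\in U$ by (H1), and $D(z,x)\le r$ by continuity. Thus $R(z,r)$ is also closed.

(iv) By Mazur's lemma and (ii), we may assume that $x_n\to x$ in norm. Then $Tx_n\to x$ by (11) and (B5). By (10), $G(x)\le G(x_n)+D(Tx_n,x)\to0$. ∎

## 3 Bregman functions and a law of large numbers

**3.1** Joint convexity improves the linear bound (5) to the rate of growth of the negentropy.

**Lemma.** *For each bounded $E\subset U$ there is $c>0$ such that, for $x\in E$ and $y\in U\setminus\{x\}$,*

$$D(y,x)\ge c\,\|y-x\|\ln\big(\|y-x\|/4\big). \tag{12}$$

**Proof.** We may assume that $t:=\|y-x\|>4$. Put $e=(y-x)/t$ and $\varphi(s)=D(x+se,x)$ for $0\le s\le t$. This function is convex, with $\varphi(0)=\varphi'(0)=0$. By (5), $D(x+2e,x+e)\ge c_0$, where $c_0>0$ depends only on $E$.

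For $1\le s\le t/2$, the pair $(x+2e,x+e)$ is the convex combination of $(x+2se,x+se)$ and $(x,x)$ with coefficients $1/s$ and $1-1/s$. Hence (H3) gives

$$c_0s\le D(x+2se,x+se)=\varphi(2s)-\varphi(s)-s\varphi'(s)\le s\big(\varphi'(2s)-\varphi'(s)\big).$$

Thus each doubling of $s$ increases $\varphi'$ by at least $c_0$. Consequently $\varphi'(t/2)\ge c_0\lfloor\log_2(t/2)\rfloor\ge c_0\log_2(t/4)$. It remains to note that $\varphi(t)\ge(t/2)\varphi'(t/2)$. ∎

**3.2** This growth yields a common majorant for the projections of all points of a level set.

**Lemma.** *Let $z\in U$ and $r\ge0$. There is a measurable $\lambda:\Omega\to[1,\infty)$ such that $\int\lambda\ln\lambda\,d\mu<\infty$ and*

$$\|\Pi_\omega x\|+\Delta_\omega(z,x)\le\lambda(\omega),\qquad x\in R(z,r),\ \omega\in\Omega. \tag{13}$$

**Proof.** Write $y=\Pi_\omega z$, $p=\Pi_\omega x$ and $\ell=\ell(\omega)=1+\|y-z\|$. Since $\Upsilon(z)<\infty$, (12) shows that $\ell\ln\ell$ is integrable. With $L=L_z(1+r)$, formulae (6)–(8) give

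$$\Delta_\omega(z,x)+D(p,y)\le L\|p-y\|,$$

and both terms on the left are nonnegative.

Put $y'=z+(y-z)/\ell$ and $p'=z+(p-z)/\ell$. By (H3),

$$D(p',y')\le D(p,y)/\ell\le L\|p'-y'\|.$$

Since $\|y'-z\|\le1$, (12) implies that $\|p'-y'\|\le4\exp(L/c)$, where $c$ depends only on $z$. Therefore $\|p-y\|\le4\exp(L/c)\,\ell$, and a constant multiple of $\ell$ serves as $\lambda$. ∎

**3.3** We next use two known theorems. By James [15], $B$ is superreflexive if, for each $\varepsilon>0$, there is a bound on the length of the dyadic martingales in its unit ball whose increments all have norm at least $\varepsilon$ everywhere. By Pisier [23], if $B$ is superreflexive, then there are $s\in(1,2]$ and $C>0$ such that every finite $B$-valued martingale difference sequence satisfies

$$\mathbb E\Big\|\sum_i d_i\Big\|^s\le C\sum_i\mathbb E\|d_i\|^s. \tag{14}$$

The following is a local form of the link between uniformly convex functions and superreflexivity found in [4].

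**Lemma.** *Inequality (14) holds in $B$ for some $s\in(1,2]$ and $C>0$.*

**Proof.** Choose a closed ball in $\mathcal D^\circ$, with center $a$ and radius $\rho$, on which $f$ is bounded. Let $m_0,\dots,m_n$ be a martingale as in James' criterion, and put $y_j=a+\rho m_j$. By (5),

$$\mathbb Ef(y_n)-\mathbb Ef(y_0)=\sum_{j=1}^n\mathbb E D(y_j,y_{j-1})\ge nc\rho\varepsilon,$$

where $c>0$ does not depend on the martingale. This bounds $n$. ∎

**3.4** A *schedule* is a deterministic sequence of steps $\gamma_k\in(0,1]$ with $\sum\gamma_k=\infty$, together with deterministic sample sizes $N_k\in\{1,2,\dots,\infty\}$. We put

$$t_k=\sum_{j<k}\gamma_j,\qquad n_k=\sum_{j<k}N_j,\qquad w_k=\gamma_k/N_k,$$

with $w_k=0$ when $N_k=\infty$. The schedule is *admissible* if it satisfies (3), that is, if $w_k\le C\exp(-ct_k)$ for some $C,c>0$.

Let the $\omega_{k,i}$ be independent with law $\mu$. Let $\mu_k$ be the empirical measure of $\omega_{k,1},\dots,\omega_{k,N_k}$, and let $\mu_k=\mu$ when $N_k=\infty$. The $\sigma$-algebra generated by the $\omega_{j,i}$ with $j<k$ is denoted $\mathcal F_k$, and $\mathbb E_k$ is the corresponding conditional expectation.

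**Proposition.** *Let the schedule be admissible. Let $\xi_k$ be $\mathcal F_k\otimes\mathcal A$-measurable functions with values in $B$ or in $\mathbb R$. Suppose that $\|\xi_k(\omega)\|\le\lambda(\omega)$, where $\lambda\ge1$ is nonrandom and $\int\lambda\ln\lambda\,d\mu<\infty$. Define*

$$\zeta_k=\int\xi_k\,d(\mu_k-\mu),\qquad u^0=0,\qquad u^{k+1}=(1-\gamma_k)u^k+\gamma_k\zeta_k.$$

*Then, almost surely, $\sum\gamma_k\zeta_k$ converges, $u^k\to0$ and $\sum\gamma_k\|u^k\|<\infty$.*

**Proof.** The sets $I_n=\{k:n\le t_k<n+1\}$ are finite nonempty intervals, and $\sum_{k\in I_n}\gamma_k\le2$. Put

$$A_n=\max_{l\in I_n}\Big\|\sum_{k\in I_n,\,k\le l}\gamma_k\zeta_k\Big\|,\qquad b_n=\exp(cn/2),$$

with $c$ as in (3). For $k\in I_n$, split $\xi_k$ into its parts on $\{\lambda\le b_n\}$ and on $\{\lambda>b_n\}$. Let $A_n'$ and $A_n''$ be the corresponding maxima, so that $A_n\le A_n'+A_n''$.

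The triangle inequality gives $\mathbb EA_n''\le4\int_{\{\lambda>b_n\}}\lambda\,d\mu$. Hence

$$\sum_n\mathbb EA_n''\le4\int\lambda\,(1+2c^{-1}\ln\lambda)\,d\mu<\infty.$$

For $A_n'$, order the samples lexicographically. Each sample of step $k$ contributes a martingale difference whose $s$-th moment is at most $(2w_k)^sb_n^{s-1}\int\lambda\,d\mu$. Steps with $N_k=\infty$ contribute nothing. By (14), which also holds in $\mathbb R$, and Doob's inequality,

$$\mathbb E(A_n')^s\le C_1b_n^{s-1}\sum_{k\in I_n}\gamma_kw_k^{s-1}\le C_2\exp\big(-cn(s-1)/2\big).$$

Thus $\sum\mathbb EA_n<\infty$. Almost surely, then, $\sum A_n<\infty$, and so $\sum\gamma_k\zeta_k$ converges.

Finally, $u^k=\sum_{j<k}\pi_{j,k}\gamma_j\zeta_j$, where $\pi_{j,k}=\prod_{j<i<k}(1-\gamma_i)$. These coefficients are nondecreasing in $j$ and do not exceed $\exp(t_{j+1}-t_k)$. Summation by parts on each $I_m$ gives

$$\max_{k\in I_n}\|u^k\|\le2\sum_{m\le n}\exp(m+2-n)\,A_m .$$

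The right side is almost surely summable in $n$. This proves both assertions about $u^k$. ∎

## 4 The Algorithm C

**4.1** We continue the lettering of the algorithms in [9].

**Algorithm C.** *Fix a schedule and a point $x^0\in U$; if $\gamma_0=1$, any $x^0\in\mathcal D^\circ$ is allowed. For $k\ge0$, put*

$$x^{k+1}=(1-\gamma_k)x^k+\gamma_k\int\Pi_\omega x^k\,d\mu_k(\omega).$$

By Lemma 2.2, $x^k$ is $\mathcal F_k$-measurable and lies in $U$ for $k\ge1$.

We shall use the theorem of Robbins and Siegmund [24]. Let $V_k,\beta_k,b_k,c_k$ be finite, nonnegative and $\mathcal F_k$-measurable, with

$$\mathbb E_kV_{k+1}\le(1+\beta_k)V_k+b_k-c_k.$$

Then, almost surely on the event $\{\sum\beta_k<\infty,\ \sum b_k<\infty\}$, the sequence $V_k$ has a finite limit and $\sum c_k<\infty$.

**4.2** For $\gamma_k=1$ and $N_k=\infty$, the next result, together with the description of $M$ in Section 2.3, contains [9, Theorem 5.7].

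**Theorem.** *Assume (B1), (B2), (B5) and (H1)–(H3). Let $\{x^k\}$ be generated by Algorithm C with an admissible schedule. Then the following statements hold with probability one.*

(A) *$\liminf\Upsilon(x^k)=\inf\Upsilon$. If $M=\emptyset$, then $\sup_kD(z,x^k)=\infty$ for every $z\in U$. If $M=\emptyset$ and $S\subset\mathcal D^\circ$, then $\{x^k\}$ is unbounded.*

(B) *If $M\ne\emptyset$, then:*

(i) *The sequence $\{x^k\}$ is bounded, $\Upsilon(x^k)\to\min\Upsilon$, and every weak accumulation point of $\{x^k\}$ belongs to $M$.*

(ii) *If $f'$ is sequentially weakly continuous on $U$, then $\{x^k\}$ converges weakly to a random point $x^*\in M$. In that case the convergence is strong exactly when $\liminf\langle f'(x^k),x^*-x^k\rangle\ge0$.*

**Proof.** (I) *A companion sequence.* Fix $v\in U$ and put $z=Tv$. Using the same samples as the algorithm, define

$$z^0=z,\qquad z^{k+1}=(1-\gamma_k)z^k+\gamma_k\int\Pi_\omega v\,d\mu_k .$$

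By Lemma 3.2 and Proposition 3.4, the differences $u^k=z^k-z$ satisfy $u^k\to0$ and $\sum\gamma_k\|u^k\|<\infty$ almost surely.

Put $V_k=D(z^k,x^k)$ and $a_k=D(z,x^k)$. By (H3), or Jensen's inequality when $N_k=\infty$, and by (7),

$$V_{k+1}\le(1-\gamma_k)V_k+\gamma_k\int\Delta_\omega(v,x^k)\,d\mu_k. \tag{15}$$

By (4) and (6), we have $a_k-V_k\le L_z\|u^k\|(1+a_k)$, and also

$$|V_k-a_k|\le\delta_k(1+a_k),\quad\text{where }\ \delta_k:=D(z^k,z)+L_z\|z^k-z\|\to0. \tag{16}$$

In particular, $(1+a_k)/(1+V_k)\to1$. Hence the $\mathcal F_k$-measurable numbers

$$\beta_k=L_z\gamma_k\|u^k\|\,\frac{1+a_k}{1+V_k}$$

are almost surely summable. Taking conditional expectations in (15) and using (9), we obtain

$$\mathbb E_kV_{k+1}\le(1+\beta_k)V_k+\beta_k+\gamma_k\big(G(v)-G(x^k)\big). \tag{17}$$

(II) *Proof of (A).* Apply the Robbins–Siegmund theorem to (17) with

$$b_k=\beta_k+\gamma_k\big(G(v)-G(x^k)\big)^+,\qquad c_k=\gamma_k\big(G(x^k)-G(v)\big)^+.$$

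Almost surely on the event $\{\liminf G(x^k)>G(v)\}$, we have $\sum b_k<\infty$ and $\sum c_k=\infty$. This event is therefore null. Since $\inf_UG=0$ by (11), countably many choices of $v$ give $\liminf G(x^k)=0$.

Suppose that $\{D(z,x^k)\}$ is bounded for some $z\in U$, or that $S\subset\mathcal D^\circ$ and $\{x^k\}$ is bounded. In either case the points $x^k$, $k\ge1$, lie in a weakly compact subset of $U$. Lemma 2.3(iv), applied to a weakly convergent subsequence along which $G\to0$, shows that $M\ne\emptyset$.

(III) *Boundedness.* Take $v\in M$, so that $z=v$. By (17) and (16), almost surely

$$\lim_k D(z,x^k)\ \text{exists and is finite},\qquad \sum_k\gamma_kG(x^k)<\infty. \tag{18}$$

By (10), $D(z,Tx^k)\le D(z,x^k)$. Hence all $x^k$ and $Tx^k$, $k\ge1$, lie in $R(z,r)$ for some random integer $r$. This set is bounded, and $f'$ is bounded on it by (6).

For each fixed integer $r$, Lemma 3.2 allows us to apply Proposition 3.4 to $\xi_k(\omega)=\mathbf 1_{R(z,r)}(x^k)\,\Pi_\omega x^k$. It follows that, almost surely,

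$$\sum_kd_k\ \text{converges},\quad\text{where }\ d_k:=\gamma_k\int\Pi_\omega x^k\,d(\mu_k-\mu). \tag{19}$$

(IV) *Convergence of the values.* Fix an outcome for which (18) and (19) hold. For $k\ge1$, define $\sigma_k>0$ by

$$\sigma_k^2=\frac1k+\sum_{j\ge k}\gamma_jG(x^j).$$

Then $\sigma_k\to0$. Let $l=l(k)$ be the first index $l\ge k$ with $G(x^l)\le\sigma_k$. It exists because $\sum\gamma_j=\infty$, and $\sum_{k\le j<l}\gamma_j\le\sigma_k$. Therefore

$$x^l-x^k=\sum_{k\le j<l}\gamma_j(Tx^j-x^j)+\sum_{k\le j<l}d_j\longrightarrow0 .$$

Also $Tx^l-x^l\to0$, by (11) and (B5). Now (10) gives

$$G(x^k)\le G(x^l)+D(Tx^l,x^k)\le\sigma_k+\|f'(Tx^l)-f'(x^k)\|\,\|Tx^l-x^k\|\longrightarrow0 .$$

Parts (iii) and (iv) of Lemma 2.3 complete the proof of (i).

(V) *Proof of (ii).* Almost surely, (18) holds simultaneously for all $z$ in a countable dense subset $M_0$ of $M$. We have

$$D(z,x^k)-D(z',x^k)=f(z)-f(z')-\langle f'(x^k),z-z'\rangle.$$

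So $\langle f'(x^k),z-z'\rangle$ converges for $z,z'\in M_0$. Since $\{f'(x^k)\}$ is bounded, it converges for all $z,z'\in M$. If $z$ and $z'$ are weak accumulation points of $\{x^k\}$, weak continuity gives $\langle f'(z)-f'(z'),z-z'\rangle=0$. Strict convexity then gives $z=z'$. Thus $x^k\rightharpoonup x^*\in M$.

Finally,

$$D(x^*,x^k)=f(x^*)-f(x^k)-\langle f'(x^k),x^*-x^k\rangle .$$

Under the condition in (ii), weak lower semicontinuity of $f$ gives $D(x^*,x^k)\to0$, and (B5) gives strong convergence. The converse follows from the boundedness of $\{f'(x^k)\}$. ∎

**4.3** For exact integration more can be said. The derivation of an $O(1/k)$ bound from a five-point inequality is standard; see, for instance, [19].

**Corollary.** *Let $\{x^k\}$ be given by (1), with $x^0\in\mathcal D^\circ$. Then $\Upsilon(x^k)$ is nonincreasing and tends to $\inf\Upsilon$.*

(i) *If $z\in M$, then $G(x^k)\le D(z,x^0)/(k+1)$ and $kG(x^k)\to0$.*

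(ii) *If $M=\emptyset$ and $S\subset\mathcal D^\circ$, then $\|x^k\|\to\infty$.*

**Proof.** The first assertion follows from (11) and Theorem 4.2(A). Summing (10) with $v=z$ gives $\sum G(x^k)\le D(z,x^0)$, and monotonicity yields (i). In case (ii), a bounded subsequence would contradict Lemma 2.3(iv). ∎

Thus, in the setting of [9], weak convergence of a sequence (1) implies that $\Upsilon$ has a minimizer and that $T$ has a fixed point. This is what was asked in [9, Remark 5.8(ii)].

**4.4** We now show that the restriction on the schedule is needed. If $\{w_k\}$ is nonincreasing, admissibility is equivalent to

$$\liminf_{k\to\infty}\frac{\ln n_k}{t_k}>0. \tag{20}$$

Indeed, both hold if some $w_k$ vanishes. Otherwise $n_k=\sum_{j<k}\gamma_j/w_j\le t_k/w_k$, so (20) implies (3). Conversely, (3) gives $n_k\ge C^{-1}\int_0^{t_k}\exp(c(t-1))\,dt$, which implies (20).

**Theorem.** *There is a Bregman function $f:\ell^2\to\mathbb R$, in the sense of [9], whose derivative is Lipschitz and sequentially weakly continuous, and which has the following property. For every schedule violating (20), there is an SCFP with countably many sets such that (H1)–(H3) hold, $0\in M$, and Algorithm C started at $0$ is almost surely unbounded.*

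*Consequently, a schedule with nonincreasing weights $w_k$ yields the conclusions of Theorem 4.2(B), for all spaces, functions and problems covered by that theorem, if and only if it is admissible.*

**Proof.** Define $\phi:\mathbb R\to\mathbb R$ by $\phi(0)=\phi'(0)=0$ and $\phi''(t)=1/\max\{1,2+t\}$. Put $f(x)=\sum_i\phi(x_i)$. The derivative $f'(x)=(\phi'(x_i))_i$ is 1-Lipschitz. It preserves bounded coordinatewise convergence, so it is sequentially weakly continuous.

The function $f$ is strongly convex on bounded sets, and (B1), (B2) and (B5) follow. The other two conditions of [9] require bounded level sets of $D$ in each variable. For the first variable this is (5). For the second, the formula $D(0,x)=\sum_i\int_0^{x_i}t\phi''(t)\,dt$ gives

$$D(0,x)\ge\tfrac12\|f'(x)\|^2,\qquad D(0,x)\ge\frac{\|x\|^2}{2(2+\|x\|)} .$$

Hence $D(y,x)=D(0,x)+f(y)-\langle f'(x),y\rangle\ge\frac12D(0,x)-\|y\|^2$, which tends to infinity with $\|x\|$.

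Let $S=\{x\in\ell^2:x_i\ge-1\text{ for all }i\}$. On $S\times S$,

$$D(y,x)=\sum_i\Big[(2+y_i)\ln\frac{2+y_i}{2+x_i}-y_i+x_i\Big],$$

which is jointly convex. So (H3) holds, and (H1) holds for any nonempty subsets of $S$.

Suppose that (20) fails. Then all $N_k$ are finite, and there are indices $1\le k_1<k_2<\cdots$ with

$$m^2(1+\ln n_{k_m})/t_{k_m}\le2^{-m-1}.$$

Put $\tau_m=m/t_{k_m}$ and $\rho_m=n_{k_m}$. Partition the coordinates into sets $J_m$, $m\geq1$, where $J_m$ has $m$ elements. Take $\Omega=\mathbb Z$ and $Q_0=S$, and for $m\ge1$ let

$$Q_{-m}=\{x\in S:x_i=-1\text{ for }i\in J_m\},\qquad \mu(\{-m\})=\tau_m,$$

$$Q_{m}=\{x\in S:x_i=\rho_m\text{ for }i\in J_m\},\qquad \mu(\{m\})=\tau_m/\rho_m .$$

These masses add up to at most one, and the remainder is assigned to $0$. The projection of $x\in S$ onto $Q_{\pm m}$ resets the coordinates in $J_m$ and leaves the others unchanged.

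Since $\phi(-1)\le1/2$ and $\phi(\rho)/\rho\le\phi'(\rho)\le1+\ln\rho$ for $\rho\ge1$,

$$\Upsilon(0)\le\sum_mm\tau_m\big(\tfrac32+\ln\rho_m\big)<\infty .$$

Thus (H2) holds. Each coordinate of $T0$ in $J_m$ equals $-\tau_m+\rho_m\tau_m/\rho_m=0$. By Lemma 2.3(ii), $0\in M$.

The probability that $Q_m$ is drawn during the first $k_m$ steps is at most $n_{k_m}\tau_m/\rho_m=\tau_m$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $m$. For every other $m$ and each $i\in J_m$,

$$1+x_i^{k_m}=Z_m:=\prod_{k<k_m}\big(1-\gamma_k\mu_k(\{-m\})\big).$$

By independence, $\mathbb EZ_m=\prod_{k<k_m}(1-\gamma_k\tau_m)\le\exp(-m)$. So $Z_m\to0$ almost surely. For all large $m$ we then have $\|x^{k_m}\|\ge\sqrt m\,(1-Z_m)$, which tends to infinity. ∎

For example, $N_k=1$ and $\gamma_k=(k+1)^{-a}$ violate (20) for every $a\in(1/2,1)$, although $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. With $\gamma_k=1$, every polynomial growth of $N_k$ violates (20).

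## 5 The Algorithm D

**5.1** The sequence (1) need not converge in norm, even in Hilbert spaces [3]. We obtain norm convergence of the sampled method by adding an anchor, an idea due to Halpern [14]. In deterministic Bregman versions such as [17], the anchor is averaged in the dual space. Here it is averaged in $B$, which keeps the iterates in $U$.

**Algorithm D.** *Fix a schedule, a point $x^0\in U$, and a nonincreasing sequence $\alpha_k\in(0,1]$ with $\alpha_k\to0$ and $\sum\gamma_k\alpha_k=\infty$. For $k\ge0$, put*

$$x^{k+1}=(1-\gamma_k)x^k+\gamma_k\Big[\alpha_kx^0+(1-\alpha_k)\int\Pi_\omega x^k\,d\mu_k(\omega)\Big].$$

**5.2** Write $h(x)=D(x^0,x)$. The next lemma takes the place of weak continuity of $f'$.

**Lemma.** *Suppose that $M\ne\emptyset$ and that $f$ is Fréchet differentiable at $x^0$. Then $h$ has a unique minimizer $z$ on $M$. If $x_n\in U$, $G(x_n)\to0$ and $\limsup h(x_n)\le h(z)$, then $\|x_n-z\|\to0$.*

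**Proof.** By parts (iii) and (iv) of Lemma 2.3, if $y_n\in U$, $G(y_n)\to0$ and $h(y_n)\to r<\infty$, then some $y\in M$ has $h(y)\le r$. It follows that $h$ attains its infimum over $M$ at some point $z$. It also follows that $\liminf h(y_n)\ge h(z)$ whenever $y_n\in U$ and $G(y_n)\to0$.

Let $\{x_n\}$ be as in the statement. It is bounded by Lemma 2.3(iii). Put $m_n=(x_n+z)/2$ and, for a function $F$ on $U$, write

$$[F]_n=\tfrac12F(x_n)+\tfrac12F(z)-F(m_n).$$

By convexity, $G(m_n)\to0$. Hence $\limsup\,[h]_n\le0$.

For $0<s<1$, put $P_s(x)=D(x^0+s(x-x^0),x^0)$. By (4),

$$D\big(x^0+s(x-x^0),x\big)=(1-s)h(x)-sD(x,x^0)+P_s(x).$$

The left side is convex in $x\in U$ by (H3), and $D(\cdot,x^0)-f$ is affine. Therefore

$$s[f]_n\le(1-s)[h]_n+[P_s]_n .$$

Fréchet differentiability at $x^0$ means that $P_s=o(s)$ uniformly on bounded sets. Letting first $n\to\infty$ and then $s\to0$, we get $[f]_n\to0$. But $2[f]_n=D(x_n,m_n)+D(z,m_n)$, so (B5) gives $x_n\to z$. Applied to constant sequences, this also proves uniqueness. ∎

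**5.3** We can now prove strong convergence.

**Theorem.** *Assume (B1), (B2), (B5) and (H1)–(H3). Suppose that $M\ne\emptyset$, that $f$ is Fréchet differentiable at $x^0\in U$, and that the schedule is admissible. Then the sequence generated by Algorithm D converges almost surely in norm to the unique minimizer $z$ of $D(x^0,\cdot)$ on $M$.*

**Proof.** (I) Let $\theta_0=\alpha_0$ and $\theta_{k+1}=(1-\gamma_k)\theta_k+\gamma_k\alpha_k$. By induction, $\theta_k\ge\alpha_k$. Hence $\theta_k$ is nonincreasing and

$$\sum\gamma_k(\theta_k-\alpha_k)=\sum(\theta_k-\theta_{k+1})\le1.$$

It follows that $\theta_k\to0$. Define $z^0=z+\alpha_0(x^0-z)$ and

$$z^{k+1}=(1-\gamma_k)z^k+\gamma_k\Big[\alpha_kx^0+(1-\alpha_k)\int\Pi_\omega z\,d\mu_k\Big].$$

Then $z^k=z+\theta_k(x^0-z)+u^k$, where $u^k$ is the sequence of Proposition 3.4 for $\xi_k=(1-\alpha_k)\Pi_\omega z$. Thus $z^k\to z$ almost surely, and (16) holds for $V_k=D(z^k,x^k)$ and $a_k=D(z,x^k)$.

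By (4), $\langle f'(x^k)-f'(z),x^0-z\rangle=a_k+h(z)-h(x^k)$. Using (4) again, together with (6), we find

$$V_k\ge(1-\theta_k)a_k+\theta_k\big(h(x^k)-h(z)\big)-L_z\|u^k\|(1+a_k).$$

Since $D(x^0,x^0)=0$, the argument for (15) gives

$$V_{k+1}\le(1-\gamma_k)V_k+\gamma_k(1-\alpha_k)\int\Delta_\omega(z,x^k)\,d\mu_k .$$

By (9), $\int\Delta_\omega(z,x^k)\,d\mu=a_k-G(x^k)$. Combining these three relations yields

$$V_{k+1}\le V_k+\beta_k(1+a_k)-\gamma_kH_k(x^k)+\gamma_k\eta_k, \tag{21}$$

where

$$\beta_k=\gamma_k\big(\theta_k-\alpha_k+L_z\|u^k\|\big),\qquad \eta_k=(1-\alpha_k)\int\Delta_\omega(z,x^k)\,d(\mu_k-\mu),$$

$$H_k(x)=\theta_k\big(h(x)-h(z)\big)+(1-\alpha_k)G(x).$$

Here $\sum\beta_k<\infty$ almost surely, $\mathbb E_k\eta_k=0$, and $H_k\ge-\theta_kh(z)$.

(II) For each $\varepsilon>0$ there are $\kappa>0$ and $k_0$ such that

$$H_k(x)\ge\kappa\theta_k\quad\text{whenever }k\ge k_0,\ x\in U,\ D(z,x)\ge\varepsilon. \tag{22}$$

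Otherwise there are $k_n\to\infty$ and $x_n\in U$ with $D(z,x_n)\ge\varepsilon$ and $H_{k_n}(x_n)<\theta_{k_n}/n$. Then $h(x_n)\le h(z)+1/n$ and $G(x_n)\to0$. Lemma 5.2 gives $x_n\to z$, contradicting the continuity of $D$.

Take conditional expectations in (21) and write $\beta_k(1+a_k)=\beta_k'(1+V_k)$. By (16), $\sum\beta_k'<\infty$ almost surely. Apply the Robbins–Siegmund theorem with $b_k=\beta_k'+\gamma_kH_k(x^k)^-$ and $c_k=\gamma_kH_k(x^k)^+$. On the event $\{\liminf a_k>0\}$, (22) and $\sum\gamma_k\theta_k=\infty$ give $\sum b_k<\infty$ and $\sum c_k=\infty$. So this event is null. By (16), $\liminf V_k=0$ almost surely.

(III) By Lemma 3.2 and Proposition 3.4, the series $\sum\gamma_k\eta_k\mathbf 1_{\{a_k\le1\}}$ converges almost surely. Fix an outcome having this and the preceding almost sure properties, and let $0<\varepsilon<1/4$. By (16) and (22), for all large $k$,

$$V_k\le3\varepsilon\ \Rightarrow\ a_k\le1,\qquad\qquad V_k\ge2\varepsilon\ \Rightarrow\ H_k(x^k)\ge0 .$$

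Suppose that $\limsup V_k>3\varepsilon$. Then there are arbitrarily large $m<l$ such that $V_m<2\varepsilon$, $V_l>3\varepsilon$, and $2\varepsilon\le V_k\le3\varepsilon$ for $m<k<l$. Summing (21) from $m$ to $l-1$ gives

$$\varepsilon<\theta_mh(z)+2\sum_{k\ge m}\beta_k+\sum_{k=m}^{l-1}\gamma_k\eta_k\mathbf 1_{\{a_k\le1\}} .$$

The right side tends to zero as $m\to\infty$, a contradiction. Hence $V_k\to0$. By (16), $a_k\to0$. Lemma 2.3(iii) and (B5) now give $\|x^k-z\|\to0$. ∎

## 6 Comments and Applications

**6.1** Condition (H1) is strictly weaker than (C1). For the negentropy on $\mathbb R^n_+$ we may take $S=\mathbb R^n_+$. Then (H1) and (H3) hold for all closed convex subsets of the orthant that contain a point with positive coordinates. Such sets may touch the boundary, which (C1) excludes. If (H2) holds and $\Upsilon$ has a minimizer in the open orthant, Algorithm C with an admissible schedule converges almost surely to such a minimizer. We make no convergence claim when the infimum is approached only at the boundary.

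Condition (C2) is in fact automatic, as asked in [9, Section 6.2]; compare the study of moduli of convexity in [10]. Fix $x\in\mathcal D^\circ$ and put

$$\kappa(s)=\min\Big\{1,\ \inf_{y\in\mathcal D,\ \|y-x\|\ge s}\frac{D(y,x)}{\|y-x\|}\Big\},\qquad\eta(t)=\int_0^t\kappa(s)\,ds .$$

The function $\kappa$ is nondecreasing, and it is positive by (5). So $\eta$ is continuous, convex and vanishes only at $0$. In particular, $\eta(ct)\ge c\eta(t)$ for $c\ge1$. Also $\eta(\|y-x\|)\le D(y,x)$. These are the requirements for regular convexity. Hence the examples in Theorem 4.4 satisfy every hypothesis of [9, Theorem 5.7(B)].

**6.2** Theorem 4.4 concerns the whole class of functions. An individual function that grows faster than $t\ln t$ may allow more schedules. A similar relation between noise moments and step sizes is studied in [21].

Consider $f(x)=\|x\|^p$ in two cases:

- $B$ is a separable Hilbert space, $p=2$ and $S=B$.
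- $B=\mathcal L^p([a,b])$ or $B=\ell^p$, $1<p\le2$, and $S$ is the nonnegative cone.

In both cases $f$ is a Bregman function satisfying (H3), by [9, Sections 3.2, 3.4, 3.5 and Lemma 6.3].

**Proposition.** *In these two cases, under (H2), Theorem 4.2(B) holds for every schedule with $\sum\gamma_kw_k^{p-1}<\infty$.*

**Proof.** Below, $C$ denotes varying constants. We have $\|f'(x)-f'(y)\|\le C\|x-y\|^{p-1}$, and hence $D(y,x)\le C\|y-x\|^p$. Summing this bound along a martingale gives (14) with $s=p$.

Fix $z\in M$ and put $a_k=D(z,x^k)$. Young's inequality gives $\|y\|^p\le C(D(y,x)+\|x\|^p)$ and $\|x\|^p\le C(1+D(z,x))$. By (10), $G(x)\le D(z,x)$. Therefore

$$\int\|\Pi_\omega x\|^p\,d\mu\le C\big(1+D(z,x)\big).$$

Let $d_k$ be as in (19), and let $d_k'=\gamma_k\int\Pi_\omega z\,d(\mu_k-\mu)$. By (14),

$$\mathbb E_k\|d_k\|^p+\mathbb E_k\|d_k'\|^p\le C\gamma_kw_k^{p-1}(1+a_k). \tag{23}$$

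The argument for (15), with $z$ in place of $z^k$, and (9) give $\mathbb E_kD(z+d_k',x^{k+1})\le a_k-\gamma_kG(x^k)$. By (4),

$$a_{k+1}\le D(z+d_k',x^{k+1})+\langle f'(x^{k+1})-f'(z),d_k'\rangle .$$

Since $\mathbb E_kd_k'=0$, the conditional expectation of the last term is unchanged if $f'(z)$ is replaced by the $\mathcal F_k$-measurable functional $f'(x^{k+1}-d_k)$. It is therefore at most $C\,\mathbb E_k(\|d_k\|^{p-1}\|d_k'\|)$. Hölder's inequality and (23) yield

$$\mathbb E_ka_{k+1}\le a_k+C\gamma_kw_k^{p-1}(1+a_k)-\gamma_kG(x^k),$$

and the Robbins–Siegmund theorem gives (18).

By (23), (14) and Doob's inequality, $\sum d_k\mathbf 1_{\{a_k\le r\}}$ converges almost surely for each integer $r$. This gives (19). In the proof of Theorem 4.2(B), admissibility served only to establish (18) and (19). ∎

For $p=2$ and $N_k=1$ the condition reads $\sum\gamma_k^2<\infty$. The proposition thus contains the almost sure assertion of [20, Proposition 5.2] in the case where no additional hard constraint is imposed.

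**6.3** Let $1<p\le2$, let $K$ be continuous on $[a,b]^2$, and let $g$ be integrable. Following [9, Section 6.5], represent the search for nonnegative solutions of a Fredholm equation of the first kind by the sets

$$Q_\omega=\Big\{y\in\mathcal L^p_+([a,b]):\int_a^bK(\omega,t)y(t)\,dt=g(\omega)\Big\},$$

with $\mu$ the normalized Lebesgue measure on $[a,b]$. Assume that almost all of these sets are nonempty, and replace the exceptional ones by $S=\mathcal L^p_+([a,b])$. For $p<2$ and a solvable equation, [9, Lemma 6.5] shows that the weak accumulation points of (1) are solutions.

Take $f(x)=\|x\|^p$, so that $D(0,x)=(p-1)\|x\|^p$. Draw independent uniform points $\omega_k\in[a,b]$, start at $x^0=0$, and put

$$x^{k+1}=\frac{k}{k+1}\,x^k+\frac1{k+1}\Big(1-\frac1{\ln(k+3)}\Big)\Pi_{\omega_k}x^k .$$

Each step involves a single linear equation. If the integral equation has a solution in $S$, then by Theorem 5.3 this sequence converges almost surely, in the norm of $\mathcal L^p([a,b])$, to the nonnegative solution of least norm. If it has none, but $\Upsilon$ is finite and attains its minimum, the sequence converges in the same sense to the minimizer of $\Upsilon$ of least norm.
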